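\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\epsilon{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\sc Proof:}}{\hfill$\Box$\medskip}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\op}{^{\mathrm{op}}}
\newcommand{\Round}{\mathrm{Round}}

\begin{document}

\title{Finding Overlapping Communities of Very Different Sizes\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arora, Ge, Sachdeva and Schoenebeck proposed a network model in which communities are dense random subgraphs placed arbitrarily, each node belongs to at most $d$ of them, and the remaining edges are adversarial. Their main theorem lists the communities in time $n^{O(\log kd)}$, where $k$ is the size of the largest one. They asked for reasonable assumptions that allow polynomial time when the communities have very different sizes.

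For fixed $d$ we improve the running time to $n^{O(\log\lambda)}$, where $\lambda$ measures how well a community can hide. One can always take $\lambda=O(kd)$, which gives back their bound. The parameter is constant if the adversarial degree of a node is at most proportional to the size of each of its communities, affinities in an overlap combine by some fixed Lipschitz rule, and each member of a community $C$ has a constant fraction of $C$ with which it shares no community much larger than $|C|^2$. The algorithm then runs in polynomial time for all sizes from $O(\log^2 n)$ up to $n$. This answers their question, without the completeness assumption that they needed even for cliques.

None of the three conditions can be weakened by a polynomial factor. We prove this unconditionally for the first two, and under the planted clique conjecture for the third.
\end{abstract}

\section{Introduction}

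A person in a social network typically belongs to several communities, and their sizes may differ by orders of magnitude. Arora, Ge, Sachdeva and Schoenebeck~\cite{AGSS}, henceforth AGSS, gave a framework in which the recovery of such communities can be studied rigorously. Their algorithms run in polynomial time when all communities have about the same size. Their most general result~\cite[Section 3.1]{AGSS} allows arbitrary sizes. It guesses $O(\log kd)$ members of a community and lets them vote on who else belongs, which takes quasi-polynomial time.

Later work showed that this cannot be improved to polynomial time if all we know about a community is that members have more neighbors in it than outsiders do~\cite{BBBCT,Rubinstein}. AGSS did obtain polynomial time for {\em cliques} of different sizes under further assumptions~\cite[Section 3.2]{AGSS}. They find the large cliques first and then disregard their edges. A false community found early could destroy a true one later, so they assume {\em completeness}: whatever looks like a community is one. They explain why this assumption is unreasonable for dense subgraphs, and pose the problem of finding reasonable assumptions that give polynomial time in that case.

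\paragraph{This paper.} We give one algorithm whose running time interpolates between polynomial and the bound of AGSS. It also proceeds from large communities to small ones, but never decides which of its findings are real. It keeps a list of candidates and tries every constant-size subfamily of the list as a description of the larger communities that interfere with the next one. By itself this could raise the length of the list to a constant power at every scale. We prevent the growth by showing that each true community has a {\em signature}: a set of $O(\log\lambda)$ nodes that singles it out among all possible candidates. Candidates without a signature can be discarded.

\subsection{Formal Assumptions and Statement of Results}
\label{sec:assumptions}

The network $G$ has node set $V$ with $|V|=n$. Each edge $uv$ is present independently with probability $e_{uv}$. These probabilities are fixed in advance and may be $0$ or $1$. The communities form an unknown family $\cC$ of subsets of $V$, the largest of size $k$. The family $\cC_u$ of communities containing $u$ has at most $d$ members. An edge is {\em ambient} if its ends share no community.

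We look for the {\em target} communities, those of size at least a given number $m$. Smaller ones may be present. The quantities $d$ and $\alpha,\beta,\epsilon\in(0,1]$ are constants, and $O(\cdot)$ may depend on them. The algorithm knows these constants, $m$, and a parameter $\lambda\ge2$. We write $\log$ for $\log_2$. The first two assumptions are those of AGSS.

\medskip\noindent{\bf Assumption 1)} {\em Expected degree model.}
Each member $u$ of a community $C$ has an affinity $p_u^C\in[\sqrt\alpha,1]$. Distinct $u,v\in C$ have $e_{uv}\ge p_u^Cp_v^C$, with equality if $C$ is their only common community.

\medskip\noindent{\bf Assumption 2)} {\em Gap.}
For each target $C$ there is $\alpha_C\ge\epsilon$ such that the expected number of neighbors in $C$ is at least $\alpha_C|C|$ for a member, and at most $(\alpha_C-\epsilon)|C|$ for a non-member.

\medskip
The other three depend on $\lambda$, and become weaker as $\lambda$ grows.

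\medskip\noindent{\bf Assumption 3)} {\em Ambient edges.}
Each member of a target $C$ has at most $\lambda|C|$ ambient edges in expectation.

\medskip\noindent{\bf Assumption 4)} {\em Visibility.}
For each target $C$ and each $u\in C$, at least $\beta|C|$ members of $C$ share with $u$ no community of size greater than $\lambda|C|^2$.

\medskip
For constant $\lambda$, Assumption 3 is the bound on ambient edges that AGSS use for cliques of different sizes. Assumption 4 is much weaker than their {\em distinctness} assumption, which asks that $\beta|C|$ members share with $u$ no other community at all. For example, it allows nested communities, and it is vacuous when $m\ge\sqrt{k/\lambda}$.

An {\em overlap rule} is a function $f$ from unordered lists of at most $d$ numbers in $[0,1]$ to $[0,1]$, such that $f(\emptyset)=0$ and changing one entry by $x$ changes the value by at most $|x|$. Examples are $\max_i x_i$, the capped sum $\min(1,\sum_i x_i)$, and the rule $1-\prod_i(1-x_i)$, under which each community creates edges independently as in~\cite{YL}. For all $u,v$, including $u=v$, put
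\[
F(u,v)=f\big((p_u^Dp_v^D)_{D\in\cC_u\cap\cC_v}\big).
\]

\noindent{\bf Assumption 5)} {\em Overlaps roughly follow a rule.}
There is an overlap rule, unknown to the algorithm, such that every node $u$ has $\sum_v|e_{uv}-F(u,v)|\le\lambda m$. The sum is over the nodes $v\ne u$ that share a community with $u$.

\medskip
Following AGSS, an {\em $(x,y)$-set} is a nonempty set $S$ such that members have at least $x|S|$ neighbors in $S$ and non-members have at most $y|S|$. As in their main theorem, to {\em list} the communities means to output a family of sets in which each of them appears exactly. The family may contain other sets with a gap. This is unavoidable, since ambient edges can imitate a community.

\medskip\noindent{\bf Informal Theorem 1} (See Theorem~\ref{thm:main}) {\em Under Assumptions 1--5, the communities of size $\Omega(\log^2n)$ can be listed deterministically in time $n^{O(\log\lambda)}$.}

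\medskip
The main theorem of AGSS assumes, besides Assumptions 1 and 2, that a fraction $\gamma$ of each node's edges lie in communities, so that expected degrees are at most $kd/\gamma$. Assumptions 3--5 then hold {\em automatically} with $\lambda=kd/\gamma$ and $\beta=1$. For this $\lambda$, Theorem~\ref{thm:main} only requires size $\Omega(\log n)$, the range in which the gap is guaranteed to survive the random choice of edges. So for fixed $d$ their bound is the extreme case of ours. Our exponent has a constant factor $(d/\alpha\beta\epsilon)^{O(d)}$, and we claim no improvement when $d$ grows quickly with $n$.

In two of the settings that AGSS treat for similar sizes, Assumption 4 is not needed.

\medskip\noindent{\bf Informal Theorem 2} (See Theorems~\ref{thm:clique} and~\ref{thm:equal}) {\em If the communities are cliques, or more generally if every pair sharing a community has edge probability exactly $\alpha$, then Assumptions 1--3 suffice. For cliques, no lower bound on the size is required.}

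\medskip\noindent{\bf Informal Theorem 3} (See Theorems~\ref{thm:pc} and~\ref{thm:list}) {\em Fix $c>0$. If the bound in Assumption 3 is relaxed to $|C|^{1+c}$, or the bound in Assumption 5 to $m^{1+c}$, a list of length $n^{\Omega(\log n)}$ can be necessary. If the threshold in Assumption 4 is relaxed to $|C|^{2+c}$, a polynomial-time algorithm would refute the planted clique conjecture.}

\paragraph{Paper Organization.} Section~\ref{sec:clique} introduces a sampling lemma and applies it to cliques. Section~\ref{sec:dense} treats dense subgraphs, first of equal density and then with arbitrary affinities. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists open problems.

\subsection{Related Work}

Sets with a gap were introduced by Mishra et al.~\cite{MSST}. Balcan et al.~\cite{BBBCT} showed that a graph can have $n^{\Omega(\log n)}$ of them and that finding one is as hard as planted clique. Rubinstein~\cite{Rubinstein} proved a lower bound of $n^{\tilde\Omega(\log n)}$ under the Exponential Time Hypothesis. Balcan et al.\ also list in polynomial time the communities $C$ determined by $O(|C|)$ votes per member, which covers the case where members have degree $O(|C|)$. The approximate recovery algorithm of Basu and Seshadhri~\cite{BS} likewise needs degrees comparable to the size of the community. In our setting the members of a community of size $O(\log^2 n)$ may all have degree $\Omega(n)$.

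Other guarantees for overlapping communities assume random memberships. They include the tensor method of Anandkumar et al.~\cite{AGHK} and the algorithm of G\"obel, Ruff and Schiller~\cite{GRS} for random intersection graphs. The latter allows far more communities per node than we do, but they are cliques of about equal size $\gg\sqrt{n\log n}$. For disjoint communities of unequal sizes, Ailon, Chen and Xu~\cite{ACX} recover the large ones and peel them off; see also~\cite{MPZ,ZC}.

Several of our ingredients are borrowed. Processing communities by decreasing size is from~\cite{AGSS}, and a vote by a sample followed by a correcting vote appears in~\cite{AGSS,BBBCT}. Lemma~\ref{lem:sample}(i) is Maurey's sampling argument, which Barman~\cite{Barman} applied to equilibria and dense subgraphs. Alon et al.~\cite{ALSV} use approximate rank to a similar end. Guessing a few members to shrink the graph before applying a spectral bound is due to Alon, Krivelevich and Sudakov~\cite{AKS}. Splitting a matrix into a structured and a sparse part by convex programming is standard, as in~\cite{ACX}. What is new is the pruning by signatures, and the procedure that finds a community from a constant number of larger ones.

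\section{Warmup: Cliques of Any Size}
\label{sec:clique}

Let $A$ be the adjacency matrix of $G$. For a matrix $Q$, a row $w$ and a nonempty set $S$ of columns, $Q(w,S)$ denotes the {\em average} of $Q(w,v)$ over $v\in S$. All our algorithms end with the same step. Given $s$ and $\tau$, let $\Round(X)$ be the set of nodes with at least $\tau s$ neighbors in $X$. Clearly
\begin{equation}\label{eq:round}
\text{if $C$ is a $(\tau+g,\tau-g)$-set of size $s$ and $|X\triangle C|<gs$, then $\Round(X)=C$.}
\end{equation}

The following theorem removes both distinctness and completeness from the polynomial-time result of AGSS for cliques, at the price of a polynomial of higher degree.

\begin{theorem}\label{thm:clique}
Let $G$ be any graph and $\cC$ a family of cliques with at most $d$ through each node. In time $n^{O(\log\lambda)}$ one can list every $C\in\cC$ whose members have at most $\lambda|C|$ ambient edges and whose non-members have at most $(1-\epsilon)|C|$ neighbors in $C$.
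\end{theorem}

A small sample suffices because the rows of $A$, though numerous, are simple. We measure this by the factorization norm $\gamma_2(Q)$, the least $b$ such that $Q(u,v)=\langle x_u,y_v\rangle$ for vectors of Euclidean length at most $\sqrt b$. It does not increase on submatrices. Taking tensor products shows that $\gamma_2(Q\circ Q')\le\gamma_2(Q)\gamma_2(Q')$, where $\circ$ is the entrywise product.

For a family $\cH$ of sets, let $M_\cH(u,v)$ be $1$ if some member of $\cH$ contains both $u$ and $v$, and $0$ otherwise. If $\cH\subseteq\cC$, inclusion--exclusion gives
\[
M_\cH(u,v)=\sum_{\emptyset\ne J\subseteq\cH}(-1)^{|J|+1}\,\mathbf 1[J\subseteq\cC_u]\,\mathbf 1[J\subseteq\cC_v].
\]
Each node has at most $2^d$ sets $J\subseteq\cC_u$, so
\begin{equation}\label{eq:mask}
\gamma_2(M_\cH)\le2^d\qquad\text{for all }\cH\subseteq\cC.
\end{equation}

We often use Hoeffding's inequality~\cite{Hoeffding}: an average of $t$ independent variables, each in an interval of length $\ell$, exceeds its mean by $x$ with probability at most $\exp(-2tx^2/\ell^2)$. The same bound holds for sampling without replacement.

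\begin{lemma}\label{lem:sample}
For all $\delta\in(0,1)$ and $b\ge1$ there is $t_1$ with the following property. Let $\Lambda\ge2$, let $X$ be a set with $|X|\ge t\ge t_1\log\Lambda$, and let $T$ be a uniformly random $t$-subset of $X$. For matrices $Q,R$ with column set $X$, each statement below holds with probability at least $0.99$.
\begin{itemize}
\item[(i)] If $\gamma_2(Q)\le b$, then $|Q(w,T)-Q(w,X)|\le\delta$ for every row $w$.
\item[(ii)] If $R$ has entries in $[-b,b]$ and columns of $\ell_1$-norm at most $\Lambda|X|$, then $|R(w,T)-R(w,X)|\le\delta$ for all but $\delta|X|$ rows $w$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\bar y_T$ and $\bar y_X$ be the averages of the vectors $y_v$ over $T$ and $X$. Then $\mathbb E\|\bar y_T-\bar y_X\|^2\le b/t$. By Markov's inequality, with probability at least $0.99$ every $w$ has $|\langle x_w,\bar y_T-\bar y_X\rangle|\le10b/\sqrt t\le\delta$.

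(ii) Let $B_w$ be the event that row $w$ deviates by more than $\delta$. Given $v\in T$, the rest of $T$ is a uniform $(t-1)$-subset of $X\setminus\{v\}$. Omitting $v$ changes each of the two averages by at most $2b/t\le\delta/4$. Hence for every $v\in X$,
\[
\Pr[B_w\mid v\in T]\le\pi:=2\exp\big(-(t-1)\delta^2/(8b^2)\big).
\]
Averaging over $v$ also gives $\Pr[B_w]\le\pi$. Let $|R|$ be the matrix of absolute values. On $B_w$ we have $|R|(w,T)+|R|(w,X)>\delta$, so
\[
\delta\Pr[B_w]\le\frac1{|X|}\sum_{v\in X}|R(w,v)|\Pr[B_w\mid v\in T]+|R|(w,X)\Pr[B_w]\le2\pi\,|R|(w,X).
\]
Since $\sum_w|R|(w,X)\le\Lambda|X|$, the expected number of deviating rows is at most $2\pi\Lambda|X|/\delta$. For large $t_1$ this is at most $\delta|X|/100$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof} (Theorem~\ref{thm:clique})
Take $t=O(\log\lambda)$ from Lemma~\ref{lem:sample} with $\delta=\epsilon/5$, $b=2^d$ and $\Lambda=\lambda$, and make sure $t\ge4/\epsilon$. Let $\tau=1-\epsilon/2$. The algorithm outputs all cliques of size less than $t$. Then, for each $s\ge t$ and each $t$-set $T$, it forms $X=\{w:(A+I)(w,T)\ge\tau\}$ and outputs $\Round(X)$ if this is a clique.

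Let $C$ be as in the theorem, of size $s\ge t$. On the columns of $C$ we have $A+I=M_\cC+R$, where $R$ records the ambient edges. By~(\ref{eq:mask}) and Lemma~\ref{lem:sample}, some $T\subseteq C$ has $|(A+I)(w,T)-(A+I)(w,C)|\le2\epsilon/5$ for all but $\epsilon s/5$ nodes $w$. The quantity $(A+I)(w,C)$ is $1$ for members and at most $1-\epsilon$ for non-members, so $|X\triangle C|\le\epsilon s/5$. Apply~(\ref{eq:round}) with $g=\epsilon/4$.
\end{proof}

\section{When Communities are Dense Subgraphs of Different Sizes}
\label{sec:dense}

Let $\Delta\ge2$ be an upper bound on the expected degrees. For a sufficiently large constant $K=K(d,\alpha,\beta,\epsilon)$, we require
\begin{equation}\label{eq:size}
m\ \ge\ K\log n\cdot\max\Big\{1,\frac{\log\Delta}{\log\lambda}\Big\}.
\end{equation}
Thus $m\ge K\log^2n$ always suffices, and $m\ge K\log n$ suffices when $\lambda\ge\Delta$.

\begin{theorem}\label{thm:equal}
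Suppose Assumptions 1--3 and~(\ref{eq:size}) hold, all affinities equal $\sqrt\alpha$, and $e_{uv}=\alpha$ whenever distinct $u,v$ share a community. Then a deterministic algorithm running in time $n^{O(\log\lambda)}$ lists all communities of size at least $m$, with probability at least $1-1/n$ over $G$.
\end{theorem}

\begin{theorem}\label{thm:main}
Suppose Assumptions 1--5 and~(\ref{eq:size}) hold. Then a deterministic algorithm running in time $n^{O(\log\lambda)}$ lists all communities of size at least $m$, with probability at least $1-1/n$ over $G$.
\end{theorem}

The argument for cliques no longer works. If half of $C$ lies in a huge community $D$, then a constant fraction of $D$ is adjacent, by chance, to every node of $D$ in a constant-size sample of $C$. These false positives can far outnumber $C$. To remove them we need to know $D$ first.

\paragraph{Constants.} In the setting of Theorem~\ref{thm:equal} we put $\beta=1$, and note that Assumption 5 holds with $f=\max$. Assumption 4 is used only in Section~\ref{sec:general}. We may assume $\lambda\le n$ and $\Delta\le n$, since Assumptions 3--5 are trivial for $\lambda=n$. We may also assume that a target exists, so that $\Delta\ge\epsilon m$. Set
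\[
g=\frac\epsilon3,\quad\delta=\frac{\alpha\beta g^2}{100},\quad h=\Big\lceil\frac{d^2}\delta\Big\rceil,\quad q=\Big\lceil\frac{2d}\delta\Big\rceil,\quad b_0=(4(q+1))^d,\quad b=2^{d+1}b_0,\quad t=\lceil t_0\log\lambda\rceil.
\]
The constant $t_0$ is sufficiently large in terms of the preceding ones. In particular, Lemma~\ref{lem:sample} applies with $\delta$, $b$ and $\Lambda=8d\lambda$. Finally $K$ is sufficiently large in terms of $t_0$. In particular, $1\le t\le\delta m$.

A {\em level} is a multiple of $\epsilon/12$ in $[g,1]$. For a level $\tau$, a {\em $\tau$-cluster} is a $(\tau+g,\tau-g)$-set. A $t$-set $T$ {\em signs} a $\tau$-cluster $S$ if at most $g|S|$ members $w\in S$ have $A(w,T)<\tau$. Both theorems use the following algorithm, with different subroutines {\sc Propose}.

\medskip\noindent{\sc Top-Down-Community-Find}
\begin{enumerate}
\item Let $\cL=\emptyset$.
\item For $s=n,n-1,\dots,m$ and each level $\tau$:
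\begin{enumerate}
\item Run {\sc Propose}$(\cH,s,\tau)$ for every $\cH\subseteq\cL$ with $|\cH|\le h$. Let $\cK$ be the set of all $\tau$-clusters of size $s$ returned.
\item For every $t$-set $T\subseteq V$ that signs exactly one member of $\cK$, add that member to $\cL$.
\end{enumerate}
\item Output $\cL$.
\end{enumerate}

\subsection{Setting Aside the Larger Communities}

Fix a target $C$ of size $s$. Call a community $D$ {\em light} if $|D\cap C|<\delta s/d$. Let $\cH_C$ consist of the communities that are larger than $C$ and not light. Since $\sum_D|D\cap C|\le ds$, we have $|\cH_C|\le h$.

Given a family $\cH$, write $M=M_\cH$ and $A\op=A-A\circ M$. Thus $A\op$ records the {\em open} edges, those lying in no member of $\cH$. Let $P=\mathbb EA$ and $P\op=P-P\circ M$. Whenever we analyze a target $C$, this notation refers to $\cH=\cH_C$, which does not depend on the random edges.

We call $G$ {\em well formed} if its maximum degree is at most $2\Delta$ and, for every target $C$:
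\begin{itemize}
\item every node $w$ has $|A(w,C)-P(w,C)|\le\delta$ and $|A\op(w,C)-P\op(w,C)|\le\delta$;
\item every member of $C$ has at most $2\lambda|C|$ ambient edges.
\end{itemize}
There are $O(n^2)$ conditions. By the Hoeffding and Chernoff bounds each fails with probability $\exp(-\Omega(m))$, so $G$ is well formed with probability at least $1-n^{-5}$.

Let $\tau_C$ be a level nearest to $\alpha_C-\epsilon/2$. By Assumption 2, $P(w,C)\ge\tau_C+11\epsilon/24$ for $w\in C$, and $P(w,C)\le\tau_C-11\epsilon/24$ for $w\notin C$. Since $11\epsilon/24\ge g+\delta$, in a well formed graph $C$ is a $\tau_C$-cluster.

The next lemma says that the open edges can be sampled reliably, even though the members of $C$ may still have huge open degree.

\begin{lemma}\label{lem:open}
Let $G$ be well formed and let $C$ be a target of size $s$.
\begin{itemize}
\item[(a)] At most $3h\lambda s$ nodes $w$ have $A\op(w,C)\ge2\delta$.
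\item[(b)] Let $X\subseteq C$ with $|X|\ge s/2$, and let $T$ be a random $t$-subset of $X$. With probability at least $0.98$, all but $\delta s$ nodes $w$ have $|A\op(w,T)-A\op(w,X)|\le4\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L(w,v)$ be the number of light communities containing both $w$ and $v$. This is an inner product of $0/1$ vectors with at most $d$ ones, so $\gamma_2(L)\le d$. Also $L(w,C)\le d\cdot\delta/d=\delta$ for every $w$.

On the columns of $C$ write $A\op=A'+R$, where $A'$ records the open edges lying in a light community. Then $0\le A'\le L$ entrywise. An edge recorded by $R$ is ambient, or lies in a community that is neither light nor in $\cH_C$. Such a community has size at most $s$. So each column of $R$ has sum at most $2\lambda s+ds\le3d\lambda s$.

(a) If $A\op(w,C)\ge2\delta$ then $R(w,C)\ge\delta$. As $\sum_wR(w,C)\le3d\lambda s$, there are at most $3d\lambda s/\delta\le3h\lambda s$ such nodes.

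(b) We have $L(w,X)\le2\delta$. By Lemma~\ref{lem:sample}(i), with probability at least $0.99$ every $w$ has $L(w,T)\le3\delta$. Then $A'(w,T)$ and $A'(w,X)$ both lie in $[0,3\delta]$. Now apply Lemma~\ref{lem:sample}(ii) to $R$.
\end{proof}

\subsection{Keeping the List Short}

We first show that every overlap rule gives a matrix close to one of bounded factorization norm.

\begin{lemma}\label{lem:rule}
There is a matrix $Q_0$ with $\gamma_2(Q_0)\le b_0$ and $|F(u,v)-Q_0(u,v)|\le\delta$ for all $u,v$.
\end{lemma}

\begin{proof}
Round every affinity down to the grid $\Omega=\{0,1/q,\dots,1\}$, and define $Q_0$ as $F$ was defined, using the rounded affinities. Each entry changes by at most $2d/q\le\delta$.

For a set $J$ of at most $d$ communities and $\xi,\eta\in\Omega^J$, put
\[
\phi_J(\xi,\eta)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}f\big((\xi_D\eta_D)_{D\in J'}\big),
\]
so that $|\phi_J|\le2^d$. For $J\subseteq\cC_u$, let $\tilde p_u^J\in\Omega^J$ list the rounded affinities of $u$ to the members of $J$. M\"obius inversion gives
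\[
Q_0(u,v)=\sum_{J\subseteq\cC_u\cap\cC_v}\phi_J(\tilde p_u^J,\tilde p_v^J).
\]
Define vectors indexed by the pairs $(J,\xi)$. Let $x_u(J,\xi)=1$ if $J\subseteq\cC_u$ and $\xi=\tilde p_u^J$. Let $y_v(J,\xi)=\phi_J(\xi,\tilde p_v^J)$ if $J\subseteq\cC_v$. All other coordinates are $0$. Then $Q_0(u,v)=\langle x_u,y_v\rangle$, with $\|x_u\|^2\le2^d$ and $\|y_v\|^2\le8^d(q+1)^d$. After rescaling, $\gamma_2(Q_0)\le4^d(q+1)^{d/2}\le b_0$.
\end{proof}

A small sample of $C$ votes for many outsiders by chance. The point of the next lemma is that these outsiders are scattered, and no cluster contains many of them. The reason is that the possible clusters are essentially determined before the edges at the sample are revealed.

\begin{lemma}[Signatures]\label{lem:sign}
With probability at least $1-2n^{-5}$, the graph is well formed and every target $C$ has a $t$-subset that signs $C$ and signs no other $\tau_C$-cluster of size $|C|$.
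\end{lemma}

\begin{proof}
Fix $C$, and write $s=|C|$ and $\tau=\tau_C$.

{\em Choosing $T$.} Write $P=Q_0+(F-Q_0)+(P-F)$. By Assumptions 3 and 5, each column of $P-F$ indexed by $C$ has $\ell_1$-norm at most $\lambda s+\lambda m+1\le3\lambda s$, where the $1$ accounts for the diagonal. By Lemmas~\ref{lem:sample} and~\ref{lem:rule}, there is a $t$-set $T\subseteq C$ with
\begin{equation}\label{eq:typical}
|P(w,T)-P(w,C)|\le4\delta
\end{equation}
for all but $\delta s$ nodes $w$. Fix such a $T$. It does not depend on $G$.

Call $w$ {\em typical} if $w\notin T$ and~(\ref{eq:typical}) holds. At most $t+\delta s\le gs/2$ nodes are atypical. Call a typical node $w$ {\em misled} if $w\in C$ and $A(w,T)<\tau$, or if $w\notin C$ and $A(w,T)\ge\tau$. For typical $w$, the mean $P(w,T)$ is on the correct side of $\tau$ by at least $g/2$. So $w$ is misled with probability at most $\exp(-g^2t/2)$. This event depends only on the edges between $w$ and $T$. Hence these events are independent of each other and of the graph $G-T$.

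{\em Counting clusters.} Condition on $G-T$, and suppose its maximum degree is at most $2\Delta$; otherwise $G$ is not well formed. Let $\cY$ be the family of $(\tau+g/2,\tau-g/2)$-sets of $G-T$ with at most $s$ nodes. We bound $|\cY|$ by the sampling argument of AGSS. Let $Y\in\cY$. Since $s\le\Delta/\epsilon$, at most $2\Delta^2/\epsilon$ nodes of $G-T$ have a neighbor in $Y$. Draw $r=\lceil2g^{-2}\ln(8\Delta^2/\epsilon)\rceil$ nodes independently from $Y$. By Hoeffding's inequality and a union bound, with positive probability every node $w$ of $G-T$ is adjacent to a fraction of the draws that differs from $A(w,Y)$ by less than $g/2$. Such a sequence determines $Y$, so $|\cY|\le n^r$.

The probability that some $Y\in\cY$ contains at least $gs/2$ misled nodes is therefore at most
\[
n^r\,2^s\exp(-g^3ts/4)\le n^r\exp(-g^3ts/8)\le n^{-10}.
\]
Here we used $t\ge8/g^3$, $r=O(\log\Delta)$, and $ts\ge K\log n\log\Delta$, which follows from~(\ref{eq:size}). There are at most $dn$ targets. We may thus assume that $G$ is well formed and that this event occurs for none of them.

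{\em Uniqueness.} Let $S$ be any $\tau$-cluster of size $s$ in $G$. Since $t\le gs/2$, members of $S\setminus T$ have at least $(\tau+g/2)s$ neighbors in $S\setminus T$. Nodes outside $S$ have at most $(\tau-g)s\le(\tau-g/2)(s-t)$. So $S\setminus T\in\cY$, and fewer than $gs$ members of $S$ are atypical or misled.

For $S=C$ this shows that $T$ signs $C$. If $S\ne C$, take a node of $S\setminus C$. It has at least $(\tau+g)s$ neighbors in $S$ and at most $(\tau-g)s$ in $C$, so $|S\setminus C|\ge2gs$. Hence more than $gs$ nodes $w\in S\setminus C$ are typical and not misled. All of them have $A(w,T)<\tau$, so $T$ does not sign $S$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Suppose {\sc Propose} always runs in time $n^{O(t)}$. Suppose also that, with probability at least $1-2n^{-5}$, the output of {\sc Propose}$(\cH_C,|C|,\tau_C)$ includes $C$ for every target $C$. Then {\sc Top-Down-Community-Find} runs in time $n^{O(\log\lambda)}$ and lists all targets with probability at least $1-1/n$.
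\end{lemma}

\begin{proof}
Each triple $(s,\tau,T)$ adds at most one set to $\cL$. So $|\cL|=O(n^{t+1})$ throughout, and the running time is $n^{O(ht)}=n^{O(\log\lambda)}$.

Assume the events of the hypothesis and of Lemma~\ref{lem:sign}, and use downward induction on $|C|$. The members of $\cH_C$ are targets larger than $C$, so they are in $\cL$ when the round $(|C|,\tau_C)$ begins. Thus step (a) puts $C$ in $\cK$. The set given by Lemma~\ref{lem:sign} signs $C$ and no other member of $\cK$, so step (b) adds $C$ to $\cL$.
\end{proof}

\subsection{When All Densities are Equal}

If all community pairs have probability $\alpha$, we know the expectation of $A\circ M$ and can use it in place of the noisy edges.

\medskip
\begin{proof} (Theorem~\ref{thm:equal})
Let {\sc Propose}$(\cH,s,\tau)$ form $\hat A=\alpha M+A\op$ and return $\Round(\{w:\hat A(w,T)\ge\tau\})$ for every $t$-set $T$.

Let $G$ be well formed and consider the call $(\cH_C,|C|,\tau_C)$. Off the diagonal, $P=\alpha M+P\op$. So $|\hat A(w,C)-P(w,C)|\le1/s+\delta\le2\delta$ for all $w$. By~(\ref{eq:mask}), Lemma~\ref{lem:sample}(i) and Lemma~\ref{lem:open}(b), some $T\subseteq C$ has $|\hat A(w,T)-\hat A(w,C)|\le5\delta$ for all but $\delta s$ nodes. Since $7\delta<g$, the set $\{w:\hat A(w,T)\ge\tau\}$ differs from $C$ in at most $\delta s$ nodes. By~(\ref{eq:round}) it rounds to $C$. Now apply Lemma~\ref{lem:reduce}.
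\end{proof}

\subsection{Allowing Arbitrary Affinities}
\label{sec:general}

In general we do not know the expectation of $A\circ M$. Moreover, $C$ may be visible only as a denser spot inside a larger community. We first confine most of $C$ to a {\em window} of far fewer than $s^2$ nodes, in which the noise has operator norm far below $s$. We then remove the noise by a convex program. The program need not find the true expectation, since any feasible solution will serve.

Given a square $0/1$ matrix $B$ of order at most $n$, a {\em decomposition} of $B$ is an expression $B=Q+E+R+N$ with
\begin{equation}\label{eq:program}
\gamma_2(Q)\le b,\qquad\|E\|_{\max}\le2\delta,\qquad\|R\|_{\max}\le2,\qquad\max_v\sum_w|R(w,v)|\le4\lambda s,\qquad\|N\|\le2\delta s.
\end{equation}
Here $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|$ is the operator norm. A decomposition is {\em strict} if it satisfies~(\ref{eq:program}) with all five bounds halved.

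If a strict decomposition exists, then some decomposition can be found in polynomial time. Indeed, $\gamma_2(Q)\le b$ holds exactly when $Q$ is the off-diagonal block of a positive semidefinite matrix $\Xi$ with diagonal entries at most $b$. After eliminating $E$, the feasible triples $(\Xi,R,N)$ form a polynomially bounded convex set with a polynomial-time separation oracle. A strict decomposition, with $(b/4)I$ added to its matrix $\Xi$, is the center of a feasible ball of radius $n^{-O(1)}$. So the ellipsoid method~\cite{GLS} finds a feasible point within a known polynomial number of steps.

\medskip\noindent{\sc Propose}$(\cH,s,\tau)$
\begin{enumerate}
\item Let $U$ be the union of the members of $\cH$ of size at most $\lambda s^2$.
\item For every $t$-set $T\subseteq V$:
\begin{enumerate}
\item Let $W=W(T)$ consist of the nodes $w\notin T$ such that $A(w,T)\ge\tau$ and, in addition, $w\in U$ or $A\op(w,T)\ge6\delta$.
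\item Search as above for a decomposition $Q+E+R+N$ of the restriction of $A\circ M$ to $W\times W$. If none is found, go to the next $T$.
\item Let $\hat A=Q+R+A\op$ on $W\times W$. For every $t$-set $T'\subseteq W$, include $\Round(\{w\in W:\hat A(w,T')\ge\tau\})$ in the output.
\end{enumerate}
\end{enumerate}

We need one standard fact~\cite[Corollary 4.4.8]{Vershynin}. There is an absolute constant $c_0$ such that a symmetric $\ell\times\ell$ matrix $N$, whose entries on and above the diagonal are independent, have mean zero and lie in $[-1,1]$, satisfies
\begin{equation}\label{eq:norm}
\Pr\big[\|N\|>c_0(\sqrt\ell+x)\big]\le4e^{-x^2}\qquad\text{for all }x>0.
\end{equation}

\begin{proof} (Theorem~\ref{thm:main})
The subroutine runs in time $n^{2t+O(1)}$. By Lemma~\ref{lem:reduce}, it remains to analyze the call $(\cH_C,s,\tau)$ for a target $C$ with $s=|C|$ and $\tau=\tau_C$. Put $\sigma=\delta s/(2c_0)$.

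\medskip\noindent{\em Step 1: small windows have little noise.}
For a fixed $t$-set $T\subseteq C$, the window $W(T)$ is disjoint from $T$ and is determined by the edges that meet $T$. Condition on those edges. The restriction $N_T$ of $(A-P)\circ M$ to $W(T)\times W(T)$ then satisfies the hypotheses of~(\ref{eq:norm}). Taking $x=\sigma$, we see that the implication
\begin{equation}\label{eq:noise}
|W(T)|\le\sigma^2\quad\Longrightarrow\quad\|N_T\|\le\delta s
\end{equation}
fails with probability at most $4e^{-\sigma^2}$. There are at most $2^s$ choices of $T$, and $2^s\cdot4e^{-\sigma^2}\le n^{-10}$ for large $K$. So with probability at least $1-2n^{-5}$, the graph is well formed and~(\ref{eq:noise}) holds for all targets $C$ and all $T\subseteq C$. Fix such a graph. From now on the only randomness is in the samples.

\medskip\noindent{\em Step 2: some small window contains most of $C$.}
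Let $u\in C\setminus U$. Every member of $\cH_C$ containing $u$ has size greater than $\lambda s^2$. By Assumption 4, at least $\beta s$ nodes $v\in C$ have $M(u,v)=0$. Each of them other than $u$ has $e_{uv}\ge\alpha$. Therefore
\begin{equation}\label{eq:visible}
A\op(u,C)\ge\alpha(\beta-1/s)-\delta\ge10\delta\qquad\text{for all }u\in C\setminus U.
\end{equation}
Let $Z=U\cup\{w:A\op(w,C)\ge2\delta\}$. By Lemma~\ref{lem:open}(a), $|Z|\le h\lambda s^2+3h\lambda s\le4h\lambda s^2$.

Let $T$ be a random $t$-subset of $C$, and put $\rho=\exp(-2g^2t)$. Since $C$ is a $\tau$-cluster, the test $A(w,T)\ge\tau$ misclassifies any given node with probability at most $\rho$. For large $t_0$ we have $100\rho\le\delta$ and $400h\lambda\rho s^2\le\sigma^2/2$. By Lemma~\ref{lem:open}(b) and Markov's inequality, the following hold together with probability at least $0.96$:
\begin{itemize}
\item[(i)] all but $\delta s$ nodes $w$ have $|A\op(w,T)-A\op(w,C)|\le4\delta$;
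\item[(ii)] at most $\delta s$ nodes $w\in C$ have $A(w,T)<\tau$;
\item[(iii)] at most $\sigma^2/2$ nodes $w\in Z\setminus C$ have $A(w,T)\ge\tau$.
\end{itemize}
Fix such a $T$ and let $W=W(T)$. Every node of $W\setminus Z$ is an exception to (i). So $|W|\le s+\delta s+\sigma^2/2\le\sigma^2$ for large $K$. By~(\ref{eq:visible}), a member of $C$ can be missing from $W$ only if it lies in $T$, is an exception to (i), or is counted in (ii). Hence
\begin{equation}\label{eq:most}
|C\setminus W|\le3\delta s.
\end{equation}

\noindent{\em Step 3: the program is feasible.}
On $W\times W$ we have
\[
A\circ M=Q_0\circ M+(F-Q_0)\circ M+(P-F)\circ M+N_T.
\]
By Lemma~\ref{lem:rule} and~(\ref{eq:mask}), the first term has $\gamma_2$-norm at most $2^db_0=b/2$, and the second has entries in $[-\delta,\delta]$. The third has entries in $[-1,1]$. It vanishes on pairs that share no community, so ambient edges play no part in it, and by Assumption 5 its columns have $\ell_1$-norm at most $\lambda m+1\le2\lambda s$. The last term is bounded by~(\ref{eq:noise}). This decomposition is strict. The algorithm therefore finds some decomposition $Q+E+R+N$, possibly a very different one.

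\medskip\noindent{\em Step 4: any decomposition reveals $C$.}
Let $C'=C\cap W$. By~(\ref{eq:most}), $|C'|\ge s/2$ and $|A(w,C')-A(w,C)|\le3\delta$ for every $w$. On $W\times W$ we have $A=\hat A+E+N$. Here $|E(w,C')|\le2\delta$, and
\[
\sum_{w\in W}N(w,C')^2=\frac{\|N\mathbf 1_{C'}\|^2}{|C'|^2}\le\frac{(2\delta s)^2}{|C'|}\le8\delta^2s.
\]
So at most $128\delta^2s/g^2\le2\delta s$ nodes have $|N(w,C')|>g/4$.

Now let $T'$ be a random $t$-subset of $C'$. Apply Lemma~\ref{lem:sample}(i) to $Q$, Lemma~\ref{lem:sample}(ii) to $R$, and Lemma~\ref{lem:open}(b) to $A\op$, all with column set $C'$. With probability at least $0.96$, all but $2\delta s$ nodes $w\in W$ have $|\hat A(w,T')-\hat A(w,C')|\le6\delta$. For such a $T'$, all but $4\delta s$ nodes $w\in W$ satisfy
\[
|\hat A(w,T')-A(w,C)|\le6\delta+2\delta+g/4+3\delta<g.
\]
Together with~(\ref{eq:most}), this shows that $\{w\in W:\hat A(w,T')\ge\tau\}$ differs from $C$ in at most $7\delta s<gs$ nodes. By~(\ref{eq:round}) it rounds to $C$. The algorithm tries every $T$ and $T'$, so its output includes $C$.
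\end{proof}

\section{Limits to Relaxing the Assumptions}
\label{sec:lower}

\subsection{Relaxing Assumption 4}

The {\em planted clique conjecture} states that for every fixed $c'\in(0,1/2)$, no polynomial-time algorithm finds, with high probability, a clique of size $\lceil n^{1/2-c'}\rceil$ planted in $G(n,1/2)$.

\begin{theorem}\label{thm:pc}
Fix $c>0$ and replace $\lambda|C|^2$ by $\lambda|C|^{2+c}$ in Assumption 4. If Theorem~\ref{thm:main} remains true, even just for $\lambda=d=2$, then the planted clique conjecture is false.
\end{theorem}

\begin{proof}
Take two communities: $V$ with all affinities $1/\sqrt2$, and a set $C$ of size $m=\lceil n^{1/(2+c)}\rceil$ with all affinities $1$. Let the overlap follow the rule $\max$. Then $G$ is $G(n,1/2)$ with a clique planted on $C$. Assumption 1 holds with $\alpha=1/2$. For large $n$, Assumption 2 holds with $\epsilon=\alpha_V=1/3$ and $\alpha_C=5/6$. There are no ambient edges and no deviations from the rule. The modified Assumption 4 is vacuous because $n\le m^{2+c}$. So we could list $C$ in polynomial time, and with high probability it is the only clique of size $m$.
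\end{proof}

For a planted clique of size $m<\sqrt n$, Theorem~\ref{thm:main} gives time $n^{O(\log(2n/m^2))}$. Up to the constant in the exponent, this matches the best tradeoff known for that special case~\cite{AKS,KM}.

\subsection{Relaxing Assumptions 3 and 5}

Here the obstacle is not computational. One distribution of graphs can have too many explanations. The construction is in the spirit of the count in~\cite{BBBCT}, with the added requirement that every set counted be a true community in some instance of the model.

\begin{theorem}\label{thm:list}
Let $r\ge1$ and $z\ge10$ be integers, let $m=z2^r$, and let $(d,\alpha,\beta,\epsilon)=(3,1/2,1,1/10)$. Choose one of Assumptions 3 and 5. There is a single matrix $(e_{uv})$ on at most $3z4^r$ nodes that admits $2^{r(r+1)/2}$ community structures, each with a target that occurs in no other. Each structure satisfies the chosen assumption with $\lambda=2^r$ and all the others with $\lambda=2$.

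Consequently, an algorithm that lists the targets of every such instance with probability at least $1/2$ outputs at least $2^{r(r+1)/2-1}$ sets in expectation.
\end{theorem}

\begin{proof}
Call $(x,y),(x',y')\in\mathbb F_2^r\times\mathbb F_2^r$ {\em orthogonal} if $x\cdot y'+x'\cdot y=0$. For each of the $2^{r(r+1)/2}$ symmetric $r\times r$ matrices $\Sigma$ over $\mathbb F_2$, let $S_\Sigma=\{(x,\Sigma x):x\in\mathbb F_2^r\}$. Any two vectors of $S_\Sigma$ are orthogonal. Since the form is nondegenerate and $S_\Sigma$ has dimension $r$, it equals its orthogonal complement. So a vector outside $S_\Sigma$ is orthogonal to exactly half of $S_\Sigma$.

A {\em block} is a set of $z4^r$ nodes, with $z$ nodes labeled by each vector. In both constructions the overlap rule is $\max$. All communities have size between $m$ and $2z4^r\le2m^2$, so Assumption 4 is vacuous.

{\em Assumption 3.} Take two blocks $V_1,V_2$, each a clique and a community with affinities $1$. A pair across the blocks has probability $1/2$ if its labels are orthogonal, and $0$ otherwise. The third community $C_\Sigma$ consists of the $2m$ nodes with labels in $S_\Sigma$, with affinities $1/\sqrt2$. Every pair sharing a community has exactly the probability given by the rule, so Assumptions 1 and 5 hold.

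We have $P(w,V_i)\ge0.9$ for members of $V_i$ and $P(w,V_i)\le1/2$ for non-members. Also $P(w,C_\Sigma)=3/4-1/(2m)$ for members and $P(w,C_\Sigma)=5/8$ for non-members. The difference is at least $1/10$ because $m\ge20$. Expected ambient degrees are at most $z4^r=2^rm$.

{\em Assumption 5.} Take three blocks $V_0,V_1,V_2$ and the communities $D_i=V_0\cup V_i$ for $i=1,2$, with affinities $1/\sqrt2$. Orthogonal pairs inside $V_0$ have probability $1$. All other pairs inside a $D_i$ have probability $1/2$, and the remaining pairs have probability $0$. The third community $C_\Sigma$ consists of the $m$ nodes of $V_0$ with labels in $S_\Sigma$, with affinities $1$. Assumption 1 holds because pairs inside $V_0$ share at least two communities. There are no ambient edges.

We have $P(w,D_i)\ge0.4$ for members and $P(w,D_i)=1/4$ for non-members. Also $P(w,C_\Sigma)\ge0.95$ for members and $P(w,C_\Sigma)\le3/4$ for non-members. The total deviation from the rule at any node is at most $|V_0|=2^rm$.

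In both cases the edge probabilities do not depend on $\Sigma$. So a correct algorithm must output every $C_\Sigma$ with probability at least $1/2$.
\end{proof}

Given $c>0$, take $z=10\cdot2^{\lceil r/c\rceil}$. Then $2^r\le m^c$ and $n=2^{\Theta(r)}$, so the list has length $n^{\Omega(\log n)}$. This completes Informal Theorem 3. It also shows that the exponent $O(\log\lambda)$ in Theorem~\ref{thm:main} has the right order when $\lambda=n^{\Theta(1)}$.

\section{Conclusion}
\label{sec:conclusion}

In the model of AGSS with bounded $d$, a wide range of community sizes does not by itself force quasi-polynomial time. For communities of size $\Omega(\log^2n)$, the difficulty can come only from excess ambient edges, irregular overlaps, or members hidden inside communities of more than quadratically larger size. Each of the three is a real obstacle.

Several questions remain. Can the exponent be made polynomial in $d$? Can the size bound $\log^2n$ be lowered to $\log n$ for constant $\lambda$? Is Assumption 5 still needed if Assumption 4 is strengthened to the distinctness assumption of AGSS? Finally, our polynomials have very high degree, and it would be interesting to match the near-linear time that AGSS achieve for communities of similar sizes.

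\end{document}
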